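# The Cost-Balanced Path Problem: Hardness on Prescribed Networks and Additive Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper strengthens the NP-hardness theorem for the Cost-Balanced Path Problem ($CBPP$). Let $n$ be the number of nodes, let $D$ be the least number of arcs of an origin–destination path, and let the costs lie in $[-1,1]$. We first take any polynomial-time constructible family of two-way networks in which the union of the origin–destination paths comes with a $g_1\times g_2$ grid minor, where $g_1,g_2\ge n^\delta$. With direction-dependent costs, it is NP-hard on that family to distinguish optimum zero from optimum at least $(1-o(1))\min\{D,g_1g_2/n^\delta\}$. Hence, unless P = NP, a path with the fewest arcs has asymptotically the best polynomial-time additive guarantee on square grids, hypercubes and complete graphs. We then prove that, unless P = NP, the best additive error on arbitrary directed graphs is $(1/2+o(1))n$, and we find the corresponding constant for given ranges of the arc costs and of the cycle means. The constant remains $1/2$ on two-way networks of maximum degree four with symmetric or antisymmetric costs.

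**Keywords:** cost-balanced paths; hardness of approximation; treewidth; grid minors

## 1. Introduction

This paper studies the approximability of the Cost-Balanced Path Problem ($CBPP$) of Ambrosino and Cerrone [1]. An instance consists of a directed graph $G(N,A)$ with $n=|N|$, distinct nodes $o$ and $d$, and a rational cost $c_{ij}$ for every arc. The task is to find a simple $o$–$d$ path $p$ that minimizes $|c(p)|$, where $c(p)$ is the total cost of its arcs. We assume that such a path exists, and we write $OPT$ for the minimum. Since $OPT$ can be zero, we measure quality additively: an algorithm has *error* $E$ if it always returns a path with $|c(p)|\le OPT+E$.

The main theorem of [1] states that $CBPP$ is NP-hard when costs of both signs are allowed. Its reduction is free to choose the graph, and it separates optimum $0$ from optimum at least $1$. In the motivating applications, electric vehicles and bike relocation, the road network is given and an almost balanced route is useful. It is therefore natural to ask on which networks the problem is hard, and how large an error is unavoidable.

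We call a network *two-way* if it arises from a connected undirected graph by replacing each edge with two opposite arcs, whose costs may differ. Its *core* is the undirected subgraph formed by the nodes and edges that lie on some $o$–$d$ path. A family of networks is *explicit* if, given an integer $j$, a member with at least $j$ nodes can be built in time polynomial in $j$. Finally, $D$ is the least number of arcs of an $o$–$d$ path.

The contributions are the following:

(i) NP-hardness on every explicit family of two-way networks whose cores come with a polynomially large grid minor. For direction-dependent costs in $[-1,1]$, the gap is the asymptotically optimal $(1-o(1))D$ once the area of the minor is at least $Dn^\delta$ (Theorem 1).

(ii) Matching lower and upper bounds on the error for arbitrary directed graphs, assuming P ≠ NP. The threshold is $n/2$ for costs in $[-1,1]$ (Theorem 2 and Proposition 2).

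(iii) The same threshold for symmetric and for antisymmetric costs on two-way networks of maximum degree four (Theorem 3).

Section 2 reviews earlier work. Section 3 contains the reductions and the algorithms. Section 4 applies them to particular networks, and Section 5 concludes.

## 2. Literature Review

Besides NP-hardness, the authors of [1] showed that $CBPP$ is easy when all costs have one sign, or when they are *elevation differences* $c_{ij}=v_j-v_i$. Their tests include square grids and perturbed elevation differences. Heuristics were proposed in [2]. To our knowledge, no approximation threshold for the problem has been published.

Nykänen and Ukkonen [3] gave pseudo-polynomial algorithms for walks of a prescribed cost, and Proposition 2 uses a dynamic program of this kind. A reduction from Subset Sum makes paths of prescribed cost weakly NP-hard already at pathwidth two; see, for example, [4].

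The closest inapproximability results concern the Longest Path Problem. Karger, Motwani and Ramkumar [5] excluded constant ratios, and also small polynomial additive errors on Hamiltonian graphs. Bazgan, Santha and Tuza [6] excluded constant ratios on cubic Hamiltonian graphs. Björklund, Husfeldt and Khanna [7] excluded the ratio $n^{1-\varepsilon}$ on directed graphs, starting from the two disjoint paths problem [8]. Combined with the reduction of [1], such results give additive gaps for $CBPP$, but on specially built graphs with one very large negative cost. Theorems 2 and 3 adapt these ideas. What they add is the exact constant for bounded costs, which Proposition 2 attains.

Grid minors have been used to prove hardness on all graph families of large treewidth for probabilistic inference [9] and for probabilistic query evaluation [10]. Theorem 1 follows this approach, and it amplifies its gap by the familiar device of placing copies of an instance in series. The additional difficulty is that bounded costs cannot forbid the unwanted edges of the network, although the gap must approach $D$. The core appears in the study of detours [11].

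## 3. Problem Complexity and Approximation for $CBPP$

We first treat prescribed networks, then arbitrary directed graphs, and finally costs with symmetry conditions.

### 3.1. Complexity on Prescribed Networks

A $g_1\times g_2$ grid has $g_1$ rows and $g_2$ columns of nodes.

**Theorem 1.** *Fix a rational $\delta\in(0,1)$. Consider an explicit family of two-way networks in which each member is built together with a model of a $g_1\times g_2$ grid minor of its core, where $g_1,g_2\ge n^\delta$. On this family, with costs in $[-1,1]$, it is NP-hard to distinguish*

$$OPT=0\qquad\text{from}\qquad OPT\ge(1-o(1))\min\Big\{D,\ \frac{g_1g_2}{n^\delta}\Big\}.$$

*This holds even if the costs have a common denominator polynomial in $n$, and each cost is within $o(1)$ of the elevation difference given by one assignment of elevations.*

**Proof of Theorem 1.** The Hamiltonian Cycle Problem is NP-complete on finite induced subgraphs of the square lattice with maximum degree three [12,13]. Let $U$ be such a graph, with $w$ nodes. We may assume that $U$ is 2-connected, since this is necessary for Hamiltonicity and easy to test.

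Let $v$ be the leftmost node in the top row of $U$. It has degree two, so its right neighbor $v'$ belongs to $U$, and every Hamiltonian cycle uses $vv'$. Let $K=U-vv'$, and call $v$ and $v'$ its *terminals*. The graph $K$ has at most $3w/2$ edges. If $U$ is Hamiltonian, some $v$–$v'$ path of $K$ has $w-1$ edges. Otherwise, every such path has at most $w-2$ edges.

Build a member $G$ of the family for which

$$\mu:=\lfloor n^{\delta/2}\rfloor\ge192w^3 .$$

This takes time polynomial in $w$. The rest of the reduction only chooses the costs.

*Step 1: a ring inside the core.* A *ring* consists of disjoint copies of $K$ in cyclic order, joined by disjoint paths called *links*. Each link runs from a terminal of one copy to a terminal of the next and otherwise avoids the copies. Each terminal lies on exactly one link. A ring has maximum degree three, and it is 2-connected because $U$ is.

For $i=1,2$, let $h_i$ be the largest even integer not exceeding $g_i/(2w)$. Since $g_i\ge\mu\ge16w$, we have $h_i\ge g_i/(4w)\ge4$. We claim that the $g_1\times g_2$ grid contains a ring with $M=h_1h_2$ copies.

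Each copy fits in a box of $w\times w$ nodes, with its top row on the top side of the box. Arrange the boxes in $h_1$ rows and $h_2$ columns, with one empty horizontal line above each row of boxes. Join the two terminals of each copy to that line by vertical edges, and omit the edge of the line between these two attachments. Each line now passes through $h_2$ copies in series.

Using one extra column on the right, join lines $1$ and $2$, lines $3$ and $4$, and so on. Using one extra column on the left, join lines $2$ and $3$, lines $4$ and $5$, and so on. Using a second column on the left, join lines $1$ and $h_1$. The result is a ring occupying $h_1(w+1)\le g_1$ rows and $h_2w+3\le g_2$ columns, as claimed.

A minor of maximum degree three is a topological minor, and the subdivision is easily read off from the minor model. We thus obtain a subdivided ring $R$ in the core. Divide $R$ into $M$ *blocks*, each consisting of one subdivided copy and the link that precedes it. Consecutive blocks share one node, called a *joint*. The other nodes of a block are *inner*.

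*Step 2: connecting $o$ and $d$.* No single node $z$ separates $\{o,d\}$ from $R$. Indeed, a node of $R$ other than $z$ lies on an $o$–$d$ path, and one of the two halves of that path avoids $z$. By Menger's theorem, there are two disjoint paths from $o$ and $d$ that meet $R$ only in their last nodes $x$ and $y$. These paths may be trivial.

Each of $x$ and $y$ lies in one block or in two consecutive blocks. Hence there are

$$k:=\frac M2-2\ \ge\ \frac M4\ \ge\ \frac{g_1g_2}{64w^2}\tag{1}$$

consecutive blocks that contain neither $x$ nor $y$. Let $T$ be their union. Since $R$ is 2-connected, it contains two disjoint paths from $\{x,y\}$ to $T$, which we stop at their first nodes in $T$. These nodes must be the two end joints of $T$.

By concatenation, we obtain disjoint paths $Y_o$ and $Y_d$ from $o$ and $d$ to the end joints of $T$, otherwise avoiding $T$. The subgraph $X=Y_o\cup T\cup Y_d$ is the series composition of $Y_o$, the $k$ blocks and $Y_d$. It can be found in polynomial time by flow computations.

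*Step 3: auxiliary weights.* Define weights $\pi$ on the undirected edges of $G$ as follows.

- In each block of $T$, one edge of the link has weight $-(w-2)$.
- In each block of $T$, one edge on each subdivided edge of $K$ has weight $1$.
- All other edges of $X$ have weight $0$.
- All edges outside $X$ have weight $-3w$.

If $U$ is Hamiltonian, each block has a joint-to-joint path of weight $1$. Therefore some $o$–$d$ path $p$ has $\pi(p)=k$.

Suppose that $U$ is not Hamiltonian. Then every joint-to-joint path in a block has weight at most $0$. We show that every $o$–$d$ path $p$ of the whole network has $\pi(p)\le0$.

Let $p$ use $r$ edges outside $X$. Deleting them leaves $r+1$ pieces, each a possibly trivial path in $X$. Consider one piece and one block of $T$. If no end of the piece is an inner node of the block, then the piece either uses no edge of the block or crosses it once from joint to joint. Its weight in the block is then at most $0$. In the remaining case, its weight in the block is at most $3w/2$.

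The nodes $o$ and $d$ are not in $T$. The pieces have $2r$ other ends, each an inner node of at most one block. So the remaining case occurs for at most $2r$ pairs of a piece and a block, and

$$\pi(p)\le 2r\cdot\frac{3w}{2}-3wr=0 .$$

*Step 4: the costs.* Let $\varphi(i)$ be the least number of arcs of a path from $i$ to $d$. Set

$$\Gamma=\Big(1-\frac1\mu\Big)\min\Big\{D,\frac{g_1g_2}{\mu^2}\Big\},\qquad c_{ij}=\frac{\Gamma}{D}\big(\varphi(j)-\varphi(i)\big)+\frac{\Gamma}{k}\,\pi(ij).\tag{2}$$

Since the network is two-way, $|\varphi(j)-\varphi(i)|\le1$ on every arc. The first term of $c_{ij}$ is therefore an elevation difference of absolute value at most $1-1/\mu$. By (1), the second term has absolute value at most

$$\frac{3w\Gamma}{k}\le\frac{192w^3}{\mu^2}\le\frac1\mu .$$

Thus $|c_{ij}|\le1$, and $Dk\mu^3$ is a common denominator of the costs. Since $\varphi(o)=D$ and $\varphi(d)=0$, every $o$–$d$ path satisfies

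$$c(p)=-\Gamma+\frac{\Gamma}{k}\,\pi(p).$$

By Step 3, $OPT=0$ if $U$ is Hamiltonian, and $OPT\ge\Gamma$ otherwise. As $\mu^2\le n^\delta$, this is the required gap. □

Both terms of the minimum are needed. A path with the fewest arcs always has $|c(p)|\le D$. Next, take a $g_1\times g_2$ grid containing $d$, and attach an arbitrarily long pendant path ending at $o$. The costs of any two $o$–$d$ paths then differ by at most $2g_1g_2$, so every path has error at most $2g_1g_2$.

Theorem 1 can also be expressed through treewidth, where it has a converse.

**Corollary 1 (Corollary of Theorem 1).** *Fix $\delta>0$, and consider an explicit family of two-way networks whose cores have treewidth at least $n^\delta$. There is $\delta'>0$ such that, with costs in $[-1,1]$, distinguishing $OPT=0$ from $OPT\ge(1-o(1))\min\{D,n^{\delta'}\}$ is NP-hard under randomized reductions.*

**Proof of Corollary 1.** The core is computable in polynomial time from the 2-connected components of $G+od$. Chekuri and Chuzhoy [14] give a constant $\kappa>0$ and a randomized polynomial-time algorithm that, in a graph of treewidth $t$, finds with high probability a $g\times g$ grid minor with $g=\Omega(t^\kappa)$. Choose a rational $\delta'$ with $0<\delta'<\min\{1,\kappa\delta\}$. For large $n$ we have $g\ge n^{\delta'}$, and hence $g^2/n^{\delta'}\ge n^{\delta'}$. Apply the reduction of Theorem 1 with $\delta'$. □

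**Proposition 1.** *Let a two-way network have costs in $[-1,1]$ and a core of treewidth $t$. For every $\varepsilon\in(0,1)$, error $\varepsilon$ can be achieved in time $(t+1)^{O(t)}(n/\varepsilon)^{O(1)}$.*

**Proof of Proposition 1.** Round the costs to multiples of $\varepsilon/(2n)$. This changes the cost of any path by at most $\varepsilon/2$, and it leaves $O(n^2/\varepsilon)$ possible totals.

Compute a tree decomposition of the core of width $O(t)$ in time $2^{O(t)}n^{O(1)}$, and run the standard dynamic program for paths [15] (Chapter 7). A partial solution is a set of disjoint directed paths. Its state records the in-degree and out-degree of each bag node, the pairing of the path ends, and the rounded total. There are $(t+1)^{O(t)}\cdot O(n^2/\varepsilon)$ states per bag. Return an $o$–$d$ path whose rounded total is closest to zero. □

Consequently, on cores of treewidth $n^{o(1)}$, the hardness in Corollary 1 would give randomized $2^{n^{o(1)}}$-time algorithms for all of NP.

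### 3.2. The Threshold on Arbitrary Directed Graphs

Fix rationals $a,b>0$, $\alpha\in[0,a]$ and $\beta\in[0,b]$. Let $\mathcal I(a,b,\alpha,\beta)$ be the class of instances in which every arc cost lies in $[-a,b]$ and every directed cycle has mean arc cost in $[-\alpha,\beta]$. The choice $\alpha=a$, $\beta=b$ puts no restriction on the cycles. For $\omega\ge0$, define

$$f(\omega)=\max\left\{\frac{a(\beta+\omega)}{a+\beta},\ \frac{b(\alpha+\omega)}{b+\alpha}\right\}.\tag{3}$$

**Theorem 2.** *Fix $\delta\in(0,1)$ and a rational $\omega\ge0$ with $f(\omega)>\omega$. On $\mathcal I(a,b,\alpha,\beta)$, it is NP-hard to distinguish $OPT\le\omega n$ from $OPT\ge f(\omega)n-n^\delta$.*

**Proof of Theorem 2.** Negating all costs exchanges $(a,\alpha)$ with $(b,\beta)$, so we may assume that the first term attains the maximum in (3). Then $f(\omega)>\omega$ implies $\beta>0$ and $\omega<a$. In particular, $f(\omega)<a$.

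Let $H$ be a directed graph with $q$ nodes, including distinct nodes $s_1,t_1,s_2,t_2$. It is NP-complete to decide whether $H$ has node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [8]. Choose an integer $\lambda$, polynomial in $q$, such that

$$x=\lambda(\beta+\omega)\qquad\text{and}\qquad y=\lambda(a-\omega)$$

are positive integers with $(x+y)^\delta\ge aq$. Give the arcs of $H$ cost $0$, and add:

- an *entry path* from a new node $o$ to $s_1$, with $x$ arcs of cost $-a$;
- a *bonus path* from $t_1$ to $s_2$, with $y$ arcs of cost $\beta$;
- a new node $d$, with arcs $(s_1,d)$ and $(t_2,d)$ of cost $0$.

The inner nodes of both paths are new, so $n=x+y+q$. No cycle contains an entry arc. Hence all cycle means lie in $[0,\beta]$, and the instance belongs to the class.

Every $o$–$d$ path contains the entry path. If it avoids the bonus path, its cost is $-ax=-f(\omega)(x+y)$. If it uses the bonus path, its cost is $-ax+\beta y=-\omega(x+y)$.

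A path of the second kind must end with $(t_2,d)$, because it has already left $s_1$. It therefore exists exactly when $H$ has the two disjoint paths. In that case $OPT\le\omega n$. Otherwise,

$$OPT=f(\omega)(n-q)\ge f(\omega)n-n^\delta.\qquad\square$$

**Corollary 2 (Corollary of Theorem 2).** *For every $\delta\in(0,1)$, it is NP-hard to distinguish $OPT=0$ from $OPT\ge n/2-n^\delta$, even if every cost is $+1$ or $-1$ and no directed cycle has negative cost.*

**Proof of Corollary 2.** Use the construction with $a=b=\alpha=\beta=1$ and $\omega=0$. Replace each arc of cost $0$ by two consecutive arcs of costs $+1$ and $-1$, and count the new nodes in $q$ when choosing $\lambda$. The costs of $o$–$d$ paths and of cycles do not change. □

The bound of Theorem 2 is attained by a simple algorithm.

**Proposition 2.** *On $\mathcal I(a,b,\alpha,\beta)$, for every $\varepsilon\in(0,1)$, a path with*

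$$|c(p)|\le n\,f(OPT/n)+\varepsilon$$

*can be found in time polynomial in the input size and $1/\varepsilon$.*

**Proof of Proposition 2.** Round the costs to multiples of $\varepsilon/(2n)$. Run a dynamic program over triples consisting of a node, a number of arcs and a rounded total. It finds an $o$–$d$ walk $Q$ with at most $n-1$ arcs whose rounded total is closest to zero. An optimal path is one of the candidates, so $|c(Q)|\le OPT+\varepsilon$.

Delete cycles from $Q$ until a simple path $p$ remains, and let $\ell$ be its number of arcs. The deleted cycles have at most $n-\ell$ arcs in total. Suppose that $c(p)=-z\le0$. Since $z$ equals the cost of the deleted cycles minus $c(Q)$, we have

$$z\le a\ell\qquad\text{and}\qquad z\le\beta(n-\ell)+OPT+\varepsilon .$$

Adding $\beta$ times the first inequality to $a$ times the second gives

$$(a+\beta)z\le a(\beta n+OPT+\varepsilon).$$

If $c(p)>0$, the symmetric argument gives $(b+\alpha)c(p)\le b(\alpha n+OPT+\varepsilon)$. Either inequality implies the claim. □

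Both linear functions in (3) have slope at most one. The algorithm therefore has error $\tau n+\varepsilon$, where

$$\tau=f(0)=\max\left\{\frac{a\beta}{a+\beta},\ \frac{b\alpha}{b+\alpha}\right\}.$$

If $\tau>0$, Theorem 2 shows that no smaller constant is achievable in polynomial time unless P = NP. Unrestricted costs in $[-1,1]$ give $\tau=1/2$.

Elevation differences and acyclic graphs allow $\alpha=\beta=0$, and hence $\tau=0$. In particular, an acyclic orientation of a grid admits error $\varepsilon$, so the two-way assumption cannot be dropped from Theorem 1.

### 3.3. Symmetric and Antisymmetric Costs

Costs on a two-way network are *symmetric* if $c_{ji}=c_{ij}$ for all arcs, and *antisymmetric* if $c_{ji}=-c_{ij}$ for all arcs. Neither condition lowers the threshold.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm has error $(1/2-\varepsilon)n$ on two-way networks of maximum degree four with symmetric costs in $\{-1,0,1\}$. The same holds with antisymmetric costs in $\{-1,0,1\}$.*

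**Proof of Theorem 3.** Bazgan, Santha and Tuza [6] proved that, unless P = NP, no polynomial-time algorithm finds a path through a fixed positive fraction of the nodes in every cubic Hamiltonian graph. Let $H$ be such a graph with $q$ nodes, let $uv$ be one of its edges, and set $L=\lceil3/\varepsilon\rceil$.

Replace each node of $H$ by a gadget. It consists of a *ramp*, which is a path of $L$ edges, and three *ports*, one for each incident edge of $H$. Every port is adjacent to both ends of the ramp. For each edge of $H$ other than $uv$, join its two ports. Join a new node $o$ to the unused port of $u$ by a path of $Lq$ edges, and join a new node $d$ to the unused port of $v$ by one edge. The network has maximum degree four, and $n=2Lq+4q+1$.

Fix a forward direction on each ramp, and give each forward ramp arc cost $1$. On the path from $o$, each arc directed away from $o$ has cost $-1$. The reverse arcs get their costs from the required symmetry or antisymmetry. All other arcs have cost $0$.

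Each gadget is attached to the rest of the network by three edges, so an $o$–$d$ path $p$ visits it at most once. The visited gadgets form a path of $H$, say with $\ell$ nodes, and $c(p)\le-L(q-\ell)$.

If $uv$ lies on a Hamiltonian cycle, some path traverses all the ramps forward, and $OPT=0$. An algorithm with the stated error then returns a path with

$$L(q-\ell)\le\Big(\frac12-\varepsilon\Big)n\le Lq+3q-2\varepsilon Lq .$$

Hence $\ell\ge2\varepsilon q-3q/L\ge\varepsilon q$. Trying every edge $uv$ thus finds a path with at least $\varepsilon q$ nodes in $H$, which implies P = NP. □

## 4. Results for Particular Networks

In this section all networks are two-way, and the costs lie in $[-1,1]$ and may depend on the direction. The first result covers the square grids tested in [1].

**Corollary 3.** *Fix a rational $\delta\in(0,1)$. Consider an explicit family of rectangular grids with both sides at least $n^\delta$, of hypercubes, or of complete graphs, with any choice of $o\ne d$. On this family it is NP-hard to distinguish $OPT=0$ from $OPT\ge(1-o(1))D$.*

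**Proof of Corollary 3.** For large $n$, these graphs are 2-connected and so equal to their cores. For a $g_1\times g_2$ grid, apply Theorem 1 with $\delta/2$. For large $n$,

$$g_1g_2/n^{\delta/2}\ge n^{\delta/2}\max\{g_1,g_2\}\ge D .$$

Hypercubes and complete graphs have $D\le\log_2n$. They contain a grid with both sides at least $\sqrt n/2$; for hypercubes it is given by two Gray codes. Apply Theorem 1 with exponent $1/3$. □

Thus, unless P = NP, no polynomial-time heuristic has a worst-case error on these networks that is asymptotically better than that of a path with the fewest arcs. This remains true when the costs are vanishing perturbations of elevation differences, although exact elevation differences make the problem trivial [1].

**Corollary 4.** *Let $\mathcal G$ be a minor-closed class of undirected graphs. If $\mathcal G$ omits some planar graph, error $\varepsilon$ is achievable on $\mathcal G$ in time polynomial in the input size and $1/\varepsilon$. Otherwise, for every $\delta\in(0,1)$, it is NP-hard on $\mathcal G$ to distinguish $OPT=0$ from $OPT\ge n^{1-\delta}$.*

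**Proof of Corollary 4.** In the first case, $\mathcal G$ has bounded treewidth [16], and Proposition 1 applies.

In the second case, we may take $\delta$ rational. Use the $\lceil j^\delta\rceil\times j$ grids, with $o$ and $d$ at opposite corners. For large $j$, both sides are at least $n^{\delta/3}$, and $D=\Omega(n^{1/(1+\delta)})$. Since $1/(1+\delta)>1-\delta$, Corollary 3 gives the claim. □

## 5. Conclusions

This paper extends the NP-hardness of $CBPP$ to every explicit family of two-way networks whose cores have polynomially large treewidth. The reduction is deterministic when a grid minor is supplied, and randomized otherwise. Assuming P ≠ NP and costs in $[-1,1]$, the best polynomial-time error is asymptotically $D$ on such families when the area of the supplied minor exceeds $D$ by a polynomial factor. On arbitrary networks it is asymptotically $n/2$.

Some cases are not settled here. Theorem 1 does not determine the best error on an individual family in which $D$ is much larger than every grid minor. Its optimal gap also uses direction-dependent costs. Finally, Theorem 3 identifies the leading constant for symmetric and antisymmetric costs, but not the lower-order term.

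## References

1. Ambrosino, D.; Cerrone, C. The Cost-Balanced Path Problem: A Mathematical Formulation and Complexity Analysis. *Mathematics* **2022**, *10*, 804.
2. Ambrosino, D.; Cerrone, C.; Sciomachen, A. A Constructive Heuristics and an Iterated Neighborhood Search Procedure to Solve the Cost-Balanced Path Problem. *Algorithms* **2022**, *15*, 364.
3. Nykänen, M.; Ukkonen, E. The exact path length problem. *J. Algorithms* **2002**, *42*, 41–53.
4. Amarilli, A.; Monet, M.; Sagar, H. Path Length Existence Problems in Bounded-Treewidth Probabilistic Graphs. *arXiv* **2026**, arXiv:2610.17887.
5. Karger, D.; Motwani, R.; Ramkumar, G.D.S. On approximating the longest path in a graph. *Algorithmica* **1997**, *18*, 82–98.
6. Bazgan, C.; Santha, M.; Tuza, Z. On the approximation of finding a(nother) Hamiltonian cycle in cubic Hamiltonian graphs. *J. Algorithms* **1999**, *31*, 249–268.
7. Björklund, A.; Husfeldt, T.; Khanna, S. Approximating longest directed paths and cycles. In *Proceedings of ICALP*, 2004; pp. 222–233.
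8. Fortune, S.; Hopcroft, J.; Wyllie, J. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* **1980**, *10*, 111–121.
9. Chandrasekaran, V.; Srebro, N.; Harsha, P. Complexity of inference in graphical models. In *Proceedings of UAI*, 2008.
10. Amarilli, A.; Bourhis, P.; Senellart, P. Tractable lineages on treelike instances: Limits and extensions. In *Proceedings of PODS*, 2016.
11. Bezáková, I.; Curticapean, R.; Dell, H.; Fomin, F.V. Finding detours is fixed-parameter tractable. *SIAM J. Discret. Math.* **2019**, *33*, 2326–2345.
12. Papadimitriou, C.H.; Vazirani, U.V. On two geometric problems related to the travelling salesman problem. *J. Algorithms* **1984**, *5*, 231–246.
13. Arkin, E.M.; Fekete, S.P.; Islam, K.; et al. Not being (super)thin or solid is hard: A study of grid Hamiltonicity. *Comput. Geom.* **2009**, *42*, 582–605.
14. Chekuri, C.; Chuzhoy, J. Polynomial bounds for the grid-minor theorem. *J. ACM* **2016**, *63*, 40.
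15. Cygan, M.; Fomin, F.V.; Kowalik, Ł.; et al. *Parameterized Algorithms*; Springer: Cham, Switzerland, 2015.
16. Robertson, N.; Seymour, P.D. Graph minors. V. Excluding a planar graph. *J. Comb. Theory Ser. B* **1986**, *41*, 92–114.
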